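# The Deep Random theorem: a short proof of a corrected statement

Claude

*Autonomous unpublished manuscript*

## Abstract

De Valroger states his main theorem in two forms. The first says that, under the Deep Random assumption, a specific protocol gives the receiver an entropy advantage over the opponent (condition $(P)$). The second says that the best advantage per exchanged bit, the Cryptologic Limit $C$, is positive.

We prove the second form in a few lines and find $C=1$, the supremum being taken over all protocols and generator designs that satisfy $(P)$. The first form is false as printed, in the prescribed range of parameters, if $(P)$ must hold for all distributions that the protocol allows. We prove it after changing the rule for discarding instances, for a sufficiently spread random sampling width and with the assumption applied to the output bit. These results give no security against an opponent who ignores the assumption.

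**Key words.** Deep Random assumption, advantage distillation, dilation, Cryptologic Limit

Two partners with independent randomness cannot agree on a secret key in front of an unlimited opponent who reads all their messages. This goes back to Shannon [5] and Maurer [6]; see also Panny [7]. De Valroger [1] proposed to hide the partners' distributions and to restrict the opponent's estimates by the invariance principle of Jaynes [8].

His argument uses tail bounds, a separation lemma for quadratic matrices, and an approximate Bayesian calculation under three symmetries. The later papers [2, 3, 4] refer back to it, and we know of no other proof. We replace it by one observation: when every conditional distribution of the secret is possible, the assumption forces the opponent's estimate to be constant.

## I. Introduction

**The security model**

Partners $A$ and $B$ have independent randomness. They exchange a public transcript $t$ and output $X$ and $Y$. A *behaviour* of a partner is a way of making the secret choices that the protocol and its generator leave open. A private random mixture of behaviours is again a behaviour, in line with the convexity assumed in [1].

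Let $D_t$ be the set of conditional laws of $X$ given $t$, over all behaviours under which $t$ can occur. For a finite group $G_t$ permuting the values of $X$, let $R_t$ be the set of $G_t$-averages of members of $D_t$. The group is *acceptable* if $D_t$ is stable under it and contains $R_t$. These are conditions $(C1)$ and $(C2)$ as explained in [1].

The **Deep Random assumption** requires the opponent's estimate $Z(t)$ to be the mean of $X$ under a law in $R_t$. Such a $Z$ is called a *strategy*. A protocol satisfies $(P)$ if there are acceptable groups $(G_t)$ and $\delta>0$ such that

$$H(X|Z)-H(X|Y)\ge\delta \tag{P}$$

for every strategy and all behaviours. The quantifier over behaviours is implicit in [1], whose proof treats arbitrary allowed distributions. Entropies are in bits, and are conditional on the instance being kept if some instances are discarded.

The Cryptologic Limit $C$ is the supremum, over such protocols, of $\delta$ divided by the number of bits exchanged.

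The statement of the assumption in [1] lets the group act on the values of $X$, as above. In defining and proving $(P)$, that paper lets it act on the private data from which $X$ is computed. Our Theorems 1 and 3 hold under both conventions. Theorem 2 is proved under the first only. We do not treat the additional condition $(P')$ of [1, Theorem 2], or the variant of the assumption in [2], which symmetrizes prior laws.

**Earlier work and plan**

Conditioning can enlarge a set of probabilities, whatever is observed. This is the *dilation* studied by Seidenfeld and Wasserman [9]. Grünwald and Halpern [10] discuss an example in which every conditional law becomes possible. Our positive proofs apply this known phenomenon. The protocol, and the estimates showing that the partners agree when synchronized, come from [1]. We prove again what we need of them.

Section II proves the form "$C>0$" of the main theorem [1, Section V]. Section III presents the protocol, the corrected version of [1, Theorem 1], and the failure of the printed version. Section IV concludes, and the Annex contains the remaining proofs.

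## II. Notations and first considerations

We identify vectors of $\{0,1\}^n$ with subsets of $\{1,\dots,n\}$, so that $x\cdot y=|x\cap y|$. We write $\delta_x$ for a point mass and $h$ for the binary entropy function.

**Theorem 1.** *Under the Deep Random assumption, for each $n\ge2$ there is a protocol, with its own generator, that exchanges $n$ bits and satisfies*

$$H(X|Z)=H(X)=n,\qquad H(X|Y)\le h(2^{1-n})+n2^{1-n}$$

*for suitable acceptable groups, every strategy and all behaviours. Consequently $C=1$.*

■ The generator of $A$ outputs a pair $(x,i)$ of $n$-bit strings. Its law is hidden, subject to two public conditions: $x$ is uniform, and $P(x\ne i)\le2^{1-n}$. Both conditions survive mixing. $A$ publishes $i$, and the outputs are $X=x$ and $Y=i$. The bound on $H(X|Y)$ is Fano's inequality.

Fix a transcript $t$ and any string $x^*$. Let $g$ exchange $t$ and $x^*$ and fix all other strings. For uniform $x$, the law of $(x,g(x))$ is allowed, and under it $i=t$ implies $x=x^*$. So $D_t$ contains all point masses and, by mixing, all laws.

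The group of translations of $\{0,1\}^n$ is therefore acceptable. Its only invariant law is uniform, so $Z=(\frac12,\dots,\frac12)$ and $H(X|Z)=n$. Given $t$, the private pair is determined by $X$, so the two conventions agree here. Letting $n\to\infty$ gives $C\ge1$.

In any protocol, $X$ and $Y$ are independent given $t$. Hence $H(X|Z)-H(X|Y)\le I(X;Y)\le H(t)$, and $C\le1$. ∎

## III. Presentation of the protocol and of its correction

Let $n$ be even and $I_0=\{1,\dots,n/2\}$. For a law $\Phi$ on $\{0,1\}^n$ and a set $I$ of size $n/2$, put

$$c_\Phi(I)=\frac4{n^2}\,E_\Phi\big[\,|x\cap I|\,|x\setminus I|\,\big].$$

The class $\zeta(\alpha)$ consists of the laws with $\max c_\Phi-\min c_\Phi\ge\sqrt\alpha$. It is empty for $\alpha>1/16$. We will use one example: for $|I|=n/2$,

$$c_{\delta_I}\text{ vanishes exactly at }I\text{ and }\bar I,\qquad \max c_{\delta_I}\ge\tfrac14-n^{-2}.\tag{1}$$

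To draw a *tidying permutation* of $\Phi$, toss a fair coin to choose between a minimizing and a maximizing partition $\{I,\bar I\}$. Then choose uniformly among the permutations that carry this partition to $\{I_0,\bar I_0\}$. Our permutations are the inverses of those in [1], and we multiply its scalar products by $n$.

**The protocol**

We describe Steps 1 to 3 for $A$. Independently, $B$ does the same with $\Phi',y,j,\Psi',\sigma',\tau'$.

***Step 1 – Generation.*** $A$ obtains $\Phi\in\zeta(\alpha)$, and draws independently $x\sim\Phi$ and a tidying permutation $\sigma$ of $\Phi$.

***Step 2 – Degradation.*** $A$ retains each element of $x$ independently with probability $1/k$ and publishes the resulting set $i$.

***Step 3 – Dispersion.*** $A$ picks $\Psi\in\zeta(\alpha)$ giving mass at least $1/(2\sqrt n)$ to sets whose size is within $\sqrt n$ of $k|i|$, and draws a tidying permutation $\sigma_\Psi$. It chooses a decoy permutation $\tau$ that maximizes the probability that degrading $\sigma_\Psi(x')$, with $x'\sim\Psi$, yields $\tau(i)$. It publishes $\sigma$ and $\tau$ in random order.

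***Step 4 – Synchronization.*** Write

$$u=\sigma(x),\quad a^0=\sigma(i),\quad a^1=\tau(i),\qquad v=\sigma'(y),\quad b^0=\sigma'(j),\quad b^1=\tau'(j).$$

Each partner picks one of the other's two permutations at random. Thus $A$ computes $S_A=u\cdot b^s$ and $B$ computes $S_B=a^r\cdot v$, where $r,s$ are independent fair bits.

***Step 5 – Distillation.*** Put $L_0=K\sqrt{n/k}$. The partners publicly draw a width $L=L_0/w$, with $w$ uniform on $[1/\lambda,1]$, and a shift $\rho$ uniform on $[0,2L)$. This is the random width of [1, Proposition 8(iii)], where $\lambda>1$ is left free. The outputs are $X=\Gamma(S_A)$ and $Y=\Gamma(S_B)$, where

$$\Gamma(S)=\lfloor (S-\rho)/L\rfloor\bmod 2 .$$

Two details of Step 3 are left open in [1]. We replace $k|i|$ by $n$ when it exceeds $n$, so that $\Psi$ exists. We allow ties to be broken by any private rule. Step 6 of [1], reconciliation and privacy amplification, comes after $(P)$ and plays no part here.

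**The discarding rule**

Define four public numbers

$$W_{rs}=\frac{2k}n\Big(|a^r\cap I_0|\,|b^s\cap I_0|+|a^r\setminus I_0|\,|b^s\setminus I_0|\Big),\qquad r,s\in\{0,1\}.$$

- The printed protocol $\mathcal P$ keeps an instance if exactly two of the four bits $\Gamma(W_{rs})$ equal $1$. This is the condition $|T_m|=2$ of [1].
- The corrected protocol $\mathcal P^*$ keeps an instance if $|i|$ and $|j|$ are both at least $\sqrt\alpha\,n/(2k)$. Nothing else changes.

Fix $0<\alpha<1/16$, $k_0>1$ and $\lambda>1$, and allow any $k\ge k_0$. The range prescribed in [1] is $1\ll K\ll\sqrt{n/k}$. Accordingly, "large parameters" and $o(1)$ refer to $K\to\infty$ and $n/(kK^2)\to\infty$, uniformly in $k$ and in the behaviours. Then $L_0\to\infty$ and $L_0=o(n/k)$.

**Theorem 2.** *Let $\lambda\ge20$, and apply the Deep Random assumption to the output bit $X$. For large parameters, $\mathcal P^*$ satisfies $(P)$ with $\delta=1/400$.*

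**Theorem 3.** *Let $\lambda>1$. There is a constant $\eta>0$ such that, for large parameters, $\mathcal P$ has behaviours with the following property: for every choice of acceptable groups, some strategy satisfies $H(X|Z)-H(X|Y)\le-\eta$. In particular, $\mathcal P$ does not satisfy $(P)$.*

The decisive error in [1] is in Phase 3 of the proof of its Theorem 1. That phase needs both possible values of $X$ and both possible values of $Y$ to coincide with probability bounded below. Outside an event of probability $O(1/K)$, this forces $\Gamma(W_{00})=\Gamma(W_{01})=\Gamma(W_{10})$, and the printed rule discards all such instances.

Theorem 3 concerns the random shift specified in [1, Section III]. It does not cover variants in which a partner adapts $\rho$ or $K$ to private data, such as condition $(CD1)$ in the annex of [1] or the optimization in [4].

## IV. Conclusion

The Cryptologic Limit attached to $(P)$ equals $1$. With the assumption applied to the output bit, the protocol of [1] satisfies $(P)$ once its discarding rule is replaced.

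These facts show how strong the assumption is. In Theorem 1 it forbids the opponent to use a message that almost always equals the secret. An opponent who uses the whole transcript always has $H(X|t)\le H(X|Y)$.

## V. Annex: Proofs of Theorems 2 and 3

Since $|i|$ is dominated by a binomial variable with parameters $n$ and $1/k$, and $n\ge k$, we have

$$E|i|\le n/k,\qquad E|i|^2\le 2n^2/k^2,\tag{2}$$

and likewise for $j$.

### Basic results on sampling

**Proposition 1.** *Fix real numbers $S,S'$, and let $d=\operatorname{dist}(S-S',\,L+2L\mathbb Z)$.*

*(i) For each $e\in\{0,1\}$, the real numbers $m$ with $\Gamma(S+m)=\Gamma(S'+m)=e$ form a half-open arc of length $d$ modulo $2L$.*

*(ii) $P(\Gamma(S)\ne\Gamma(S'))\le|S-S'|/L_0$.*

*(iii) If $\lambda\ge20$ and $L_0\ge2$, then $P(\Gamma(S)\ne\Gamma(S'))\le5/8$ and $P(d<1)\le5/L_0$.*

■ The set in (i) is the intersection of two half-circles shifted by $S-S'$. Since $\rho$ is uniform, it follows that

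$$P(\Gamma(S)\neq\Gamma(S')\mid L)=1-d/L=f(wz),$$

where $f(y)=\operatorname{dist}(y,2\mathbb Z)$ and $z=|S-S'|/L_0$. This gives (ii).

The mean of $f$ on $[0,z]$ is at most $1/2$ for $z\le1$. For $1\le z\le2$ it equals $2-1/z-z/2\le2-\sqrt2$. Each full period has mean $1/2$, so the bound $2-\sqrt2$ holds for every $z$. The density of $w$ is at most $20/19$, and $\frac{20}{19}(2-\sqrt2)<\frac58$.

If $d<1$, then $wz$ is at distance less than $1/L_0$ from an odd integer. This is impossible for $z\le1/2$. Otherwise at most $2z$ odd integers are involved, each accounting for an interval of $w$ of length $2/(zL_0)$. The probability is at most $\frac{20}{19}\cdot4/L_0$. ∎

### Proof of Theorem 2

**Lemma 1 (Dilation).** *Let $n$ be large. Take an instance with $i\ne\emptyset$ and any set $u^*\supseteq a^0$. There is a behaviour of $A$ under which the same transcript can occur and implies $u=u^*$.*

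■ Let $\sigma,\tau$ be the permutations of this instance, and put $x^*=\sigma^{-1}(u^*)\supseteq i$. One of the two halves $\sigma^{-1}(I_0)$, $\sigma^{-1}(\bar I_0)$ does not contain $i$. Call it $I$, and let $A$ use

$$\Phi^*=(1-\varepsilon)\delta_I+\varepsilon\delta_{x^*}.$$

By (1), for small $\varepsilon>0$ this law lies in $\zeta(\alpha)$ and has minimizing partition $\{I,\bar I\}$. So $\sigma$ is a possible tidying permutation. The set $i$ can arise from $x^*$ but not from $I$.

Let $A$ use the same $\Psi$ as in the instance. Let it break ties by an order that ranks $\tau$ first and, if $\sigma\neq\tau$, ranks $\sigma$ last. Then $\tau$ is a possible decoy. A maximizer in Step 3 is never unique, because it can be composed with a transposition that preserves $i$. So, if $\sigma\ne\tau$, the decoy is never $\sigma$. The transcript can therefore occur, and it implies $u=\sigma(x^*)=u^*$. ∎

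■ **Kept instances.** We have $\sqrt\alpha\le\max c_\Phi\le E|x|/n$, so $E|i|\ge\sqrt\alpha\,n/k$. The event $|i|\ge\sqrt\alpha\,n/(2k)$ contributes at least half of this mean. By Cauchy–Schwarz and (2), it has probability at least $\alpha/8$. Hence $P(\text{kept})\ge\alpha^2/64$, and events of probability $o(1)$ remain so among kept instances.

**The receiver.** Suppose $r=s=0$. Given $u$ and $v$, the variables $S_A,S_B$ are independent binomials with the same parameters $u\cdot v$ and $1/k$. Thus $E|S_A-S_B|\le\sqrt{2n/k}$, and Proposition 1(ii) bounds the probability of $X\ne Y$ by $\sqrt2/K$.

For the other three values of $(r,s)$ we use Proposition 1(iii). Being kept is independent of $r,s,L,\rho$, so

$$P(X\ne Y\mid\text{kept})\le\tfrac34\cdot\tfrac58+o(1).$$

By Fano's inequality, $H(X|Y)\le h(15/32)+o(1)$.

**The opponent.** Let $G_t$ be the group that exchanges $0$ and $1$ if $D_t$ contains all laws on $\{0,1\}$, and the trivial group otherwise. These groups are acceptable. Call a kept instance *good* if

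- (a) $|b^0\setminus a^0|$ and $|b^1\setminus a^0|$ are at least $2L+1$;
- (b) $\operatorname{dist}(a^0\cdot b^0-a^0\cdot b^1,\ L+2L\mathbb Z)\ge1$.

Given $u$ and the data of $B$, each size in (a) has mean at least $(1-1/k_0)|j|$ and variance at most $|j|$. When $|j|\ge\sqrt\alpha\,n/(2k)$ we have $L=o(|j|)$, so (a) fails with probability $o(1)$ by Chebyshev's inequality. By Proposition 1(iii), (b) fails with probability at most $5/L_0$. A kept instance is therefore good with probability $1-o(1)$.

Take a good instance and $e\in\{0,1\}$. By (b) and Proposition 1(i), there is an integer $0\le m<2L+1$ with

$$\Gamma(a^0\cdot b^0+m)=\Gamma(a^0\cdot b^1+m)=e.$$

By (a), we can enlarge $a^0$ to a set $u^*$ so that both scalar products grow by exactly $m$. First add elements common to $b^0$ and $b^1$. If these run out, add equally many elements of $b^0\setminus b^1$ and of $b^1\setminus b^0$.

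Lemma 1 now gives a behaviour under which the transcript implies $X=e$. So $D_t$ contains both point masses and, by mixing, all laws. Every strategy therefore equals $1/2$ on good instances.

Goodness does not involve $\rho$, so $X$ is a fair bit on good instances. Hence $H(X|Z)\ge P(\text{good}\mid\text{kept})=1-o(1)$. Finally,

$$1-h(15/32)\ge\frac{2}{\ln2}\Big(\frac1{32}\Big)^2>\frac1{400}.\qquad∎$$

### Proof of Theorem 3

**Lemma 2.** *In $\mathcal P$, for all behaviours with $P(\text{kept})>0$,*

$$\Big|P(X\ne Y\mid\text{kept})-\frac12\Big|\le\frac6{K\,P(\text{kept})}.$$

■ Put $X'=\Gamma(W_{0s})$ and $Y'=\Gamma(W_{r0})$, and condition on everything except $r,s$. In a kept instance, the bits $\Gamma(W_{00}),\Gamma(W_{01}),\Gamma(W_{10})$ are not all equal. So one of the independent bits $X',Y'$ is fair, and $P(X'\ne Y'\mid\text{kept})=1/2$.

Now condition only on $b^s$, $|u\cap I_0|$ and $|u\setminus I_0|$. By the choice of $\sigma$, the two parts of $u$ are independent uniform subsets of these sizes. Both $S_A$ and $W_{0s}$ have mean

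$$\frac2n\Big(|u\cap I_0|\,|b^s\cap I_0|+|u\setminus I_0|\,|b^s\setminus I_0|\Big).$$

The first is a sum of two independent hypergeometric variables and has variance at most $|j|$. The second combines two independent binomials, each of variance at most $n/(2k)$, and has variance at most $2k|j|^2/n$.

By (2), $E|S_A-W_{0s}|\le3\sqrt{n/k}$. Proposition 1(ii) gives $P(X\ne X')\le3/K$. Symmetrically, $P(Y\ne Y')\le3/K$. ∎

■ **The behaviours.** Fix $\varepsilon>0$ with $(1-2\varepsilon)/4>\sqrt\alpha$, and fix $\gamma$ with $1<\gamma<\min(2,k_0)$. Let $U_m$ be the uniform law on sets of size $m$. Choose $y^*\subset I_0$ of size $\lfloor kL_0/2\rfloor=o(n)$. Take

$$\Phi=\Phi'=(1-2\varepsilon)\delta_{I_0}+\varepsilon\delta_{y^*}+\varepsilon U_{\lfloor\gamma n/2\rfloor},\qquad \Psi=(1-\varepsilon)\delta_{I_0}+\varepsilon U_{\min(n,\lfloor k|i|\rfloor)},$$

and define $\Psi'$ in the same way from $j$.

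The function $c_{U_m}$ is constant, and $c_{\delta_{y^*}}$ is nonnegative and vanishes at $I_0$. By (1), all these laws are allowed for large $n$, and their only minimizing partition is $\{I_0,\bar I_0\}$. Each tidying permutation therefore preserves $I_0$ with probability $1/4$.

Suppose that $\sigma_\Psi$ preserves $I_0$ and $|i|\le n/2$. The likelihood in Step 3 is then a constant plus a positive multiple of the indicator of $\tau(i)\subset I_0$. So $a^1\subset I_0$. The same holds for $B$.

**Exposed instances.** Call an instance *exposed* if it is kept and $\Gamma$ is constant on $[0,|j|]$. Since $0\le S_A\le|j|$, its transcript determines $X$ under every behaviour.

With probability $\varepsilon^2/64$, the set $x$ comes from the uniform component, $y$ comes from $\delta_{y^*}$, and $\sigma',\sigma_\Psi,\sigma_{\Psi'}$ all preserve $I_0$. Given this, Chebyshev's inequality shows that, with probability $1-o(1)$,

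$$|i|\sim\frac{\gamma n}{2k},\qquad|a^0\cap I_0|\sim\frac{\gamma n}{4k},\qquad|j|\sim\frac{L_0}2.$$

Then $a^1,b^0,b^1\subset I_0$, so $W_{00}=W_{01}\sim\gamma|j|/2$ and $W_{10}=W_{11}\sim\gamma|j|$. In particular,

$$0\le W_{00}=W_{01}<|j|<W_{10}=W_{11}<L .$$

The jumps of $\Gamma$ are the points of $\rho+L\mathbb Z$. One of them falls in $(|j|,W_{10}]$ with probability

$$(W_{10}-|j|)\,E[1/L]\ge(\gamma-1)/4-o(1).$$

It is then the only jump in $(0,W_{10}]$, so the instance is exposed. For large parameters,

$$P(\text{kept})\ge P(\text{exposed})\ge p:=\varepsilon^2(\gamma-1)/300 .$$

**The receiver.** Replacing $\rho$ by $\rho+L$ modulo $2L$ flips all bits and preserves the discarding rule. So $X$ and $Y$ are both fair among kept instances. By Lemma 2,

$$H(X|Y)=h\big(P(X\ne Y\mid\text{kept})\big)=1-o(1).$$

**The opponent.** Take any acceptable groups, acting on the values of $X$ or on the private data. Let $Z(t)$ be the mean of $X$ under the $G_t$-average of the true conditional law. This is a strategy.

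The average dominates $1/|G_t|$ times the true law, so $X=Z$ almost surely whenever $Z\in\{0,1\}$. The average also belongs to $D_t$, so $Z\in\{0,1\}$ on every exposed instance. Hence $H(X|Z)\le1-p$, and the theorem holds with $\eta=p/2$. ∎
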